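\documentclass[final]{siamltex}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\m}[1]{{\mathbf{#1}}}
\newcommand{\g}[1]{{\boldsymbol{#1}}}
\newcommand{\C}[1]{{\mathcal{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Switch Point Derivatives along Transversal Trajectories for Dynamics
with Independent Fractional Brownian Profiles of Index above $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Hager (https://doi.org/10.1007/s10589-023-00530-y) proved that the derivative
of the cost of a boundary-value problem with respect to a switch point is the
jump in the Hamiltonian, assuming that the dynamics have a Lipschitz continuous
Jacobian and that two matrices are invertible.
We extend the formula to dynamics that may be nowhere differentiable.
These dynamics depend smoothly on independent fractional Brownian profiles,
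each with Hurst index greater than $1/4$ and each evaluated at a smooth scalar
function of the state and time.
With probability one, the cost is continuously differentiable and the formula
holds simultaneously at all solutions that cross the level sets of these scalar
functions transversally and have an invertible shooting matrix.
The costate is defined through a limit of classical fundamental matrices.
An example shows that the formula can fail at index $1/4$, and that below index
$1/2$ it can fail for dependent profiles.
\end{abstract}

\begin{keywords}
Switch Point Algorithm, Boundary-value Problems, Non-Lipschitz Dynamics,
Fractional Brownian Motion
\end{keywords}

\begin{AMS}
49K40, 49M05, 34F05, 60G22
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SWITCH POINT DERIVATIVES}{SWITCH POINT DERIVATIVES}

\section{Introduction}
The Switch Point Algorithm of Aghaee and Hager \cite{AH} solves a bang-bang or
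singular control problem by optimizing the times at which the feedback law
changes.
Hager \cite{H} extended it to problems with terminal constraints.
This paper shows that the derivative formula behind the algorithm remains valid
for a class of dynamics that are far from differentiable.
After the feedback laws have been substituted, the problem has the form
\begin{equation}\label{SP}
\begin{array}{ll}
\displaystyle\min_{\m{s}} \; C(\m{x}(0),\m{x}(T)) \quad \mbox{subject to}
& \dot{\m{x}}(t) = \m{F}_i(\m{x}(t),t), \quad t \in (s_i,s_{i+1}), \\[.05in]
& \m{g}(\m{x}(0),\m{x}(T)) = \m{0},
\end{array}
\end{equation}
where $0=s_0<s_1<\ldots<s_N=T$, the state $\m{x}:[0,T]\to\R^n$ is absolutely
continuous, and $C:\R^{2n}\to\R$ and $\m{g}:\R^{2n}\to\R^n$ are continuously
differentiable.
We write $C(\m{s})$ for the objective as a function of the switch points.

In \cite{H}, the objective depends on $\m{x}(T)$ alone, and the boundary
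conditions fix $n$ components of $(\m{x}(0),\m{x}(T))$.
Each $\m{F}_i$ is continuously differentiable, with a Jacobian that is
Lipschitz continuous in the state.
Two submatrices are assumed to be invertible, one from the fundamental matrix
of the linearized dynamics and one from that of the costate equation
$\dot{\m{p}}=-\m{p}\nabla_x\m{F}_i$.
The conclusion of \cite[Thm.~5.1]{H} is
\begin{equation}\label{DC}
\frac{\partial C}{\partial s_i}(\m{s}) =
H_{i-1}(\m{x}(s_i),\m{p}(s_i),s_i)-H_i(\m{x}(s_i),\m{p}(s_i),s_i),
\quad 0<i<N,
\end{equation}
where $H_i(\m{x},\m{p},t)=\m{p}\m{F}_i(\m{x},t)$.

We allow the dynamics to contain irregular functions of one variable, which we
call {\it profiles}.
An example is a group of coupled vehicles, each meeting a resistance that
varies irregularly with its position on its own track.

{\it Dynamics Structure.}
The profiles $w_1,\ldots,w_m$ are independent fractional Brownian motions on
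$\R$ with Hurst indices $\alpha_1,\ldots,\alpha_m\in(1/4,1)$.
Each $\m{F}_i$ is either continuously differentiable or {\it rough}, meaning
that
\begin{equation}\label{rough}
\m{F}_i(\m{x},t)=
\m{G}_i\bigl(\m{x},t,w_1(\sigma_{i1}(\m{x},t)),\ldots,
w_m(\sigma_{im}(\m{x},t))\bigr),
\end{equation}
where $\m{G}_i$ and the scalar functions $\sigma_{ik}$ are deterministic and
smooth.

The paths of $w_k$ are nowhere differentiable, and they are locally H\"older
continuous only with exponents below $\alpha_k$.
A trajectory is called {\it transversal} if, whenever $\m{F}_i$ is rough,
\begin{equation}\label{trans}
(\partial_t\sigma_{ik}+\nabla_x\sigma_{ik}\,\m{F}_i)(\m{x}(t),t)\neq0
\quad\mbox{for all } t\in[s_i,s_{i+1}] \mbox{ and } 1\le k\le m.
\end{equation}
If $\m{F}_i$ does not involve $w_k$, we take $\sigma_{ik}=t$, for which
(\ref{trans}) is automatic.

Our main result is Theorem~\ref{main}.
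Under Dynamics Structure, there is one event of probability one on which every
transversal solution of the boundary-value problem has a fundamental matrix.
If the associated shooting matrix is invertible, then $C(\m{s})$ is
continuously differentiable nearby and (\ref{DC}) holds.
If $C$, $\m{g}$, and the $\m{F}_i$ that are not rough have locally Lipschitz
derivatives, then the gradient is H\"older continuous with every exponent
\begin{equation}\label{gamma}
0<\gamma<2\alpha_*-\tfrac12,
\qquad \alpha_*:=\min\{\tfrac12,\alpha_1,\ldots,\alpha_m\}.
\end{equation}
The theorem contains \cite[Thm.~5.1]{H} as the case with no rough dynamics.
The general boundary conditions and the removal of one invertibility assumption
are routine.
The substance lies in the rough dynamics with indices in $(1/4,1/2]$.

To see the difficulty, set $W_k(t)=w_k(\sigma_{ik}(\m{x}(t),t))$.
By (\ref{trans}), the costate equation can be written formally as
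$d\m{p}=-\m{p}(\m{B}_0\,dt+\sum_k\m{B}_k\,dW_k)$, where the matrices $\m{B}_k$
depend on all the $W_l$.
Young's integral \cite{Young} gives a meaning to such equations for H\"older
exponents above $1/2$.
Below $1/2$, no condition on the individual profiles that is satisfied by
typical fractional Brownian paths can yield (\ref{DC}); see
Proposition~\ref{sharp}(c).
The threshold $1/4$ is familiar from the rough path that Coutin and Qian
\cite{CQ} construct over independent fractional Brownian motions.
There the components share one deterministic clock.
Here each profile runs on its own clock, which depends on all the profiles.
Moreover, the initial state and the optimal switch points in (\ref{SP}) depend
on the entire profiles, so we need one null set that serves for all
trajectories.

For smooth switching time optimization, see \cite{Maurer,Vossen} and the survey
in \cite{AH}.
For Lipschitz dynamics, generalized derivatives of the flow are studied in
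\cite{KB,MP}.
Sensitivities for piecewise smooth dynamics are studied in \cite{Burden,SA};
in \cite{SA} they are obtained as limits for smoothed problems.
Irregular functions of transversal scalar variables appear in the work of
Bressan and Shen \cite{BS} on discontinuous differential equations, and
transversality underlies the uniqueness criteria in \cite{CT,LTW}.
Catellier and Gubinelli \cite{CG} obtain regular flows by averaging along an
irregular additive perturbation.
The closest recent work known to us is that of Colombo, Hess-Childs, and Rowan
\cite{CHR}.
For a different class of random velocity fields, they show that the sweeping of
a trajectory across the field gives well-posedness above the H\"older exponent
$1/2$.

The proof borrows several ideas.
Fractional Brownian motion is written as a superposition of
Ornstein--Uhlenbeck processes, following Carmona and Coutin \cite{CC}.
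The random clocks are handled by Kurtz's multiparameter time changes
\cite[Chap.~6]{EK}, and oscillatory integrals are estimated with perturbed test
functions \cite{Kushner}.
Differentiating in the smoothing scale, with a counterterm that cancels the
mean, comes from the flow approach to renormalization \cite{Duch}.

Section~\ref{profile} constructs a regularization of the profiles, and
Section~\ref{averaging} estimates oscillatory integrals along a regularized
trajectory.
Section~\ref{stability} deduces that the rough dynamics have a differentiable
flow.
Formula (\ref{DC}) is established in Section~\ref{DSP}.
Section~\ref{example} shows that the threshold $1/4$ and the bound in
(\ref{gamma}) cannot be improved for equal indices at most $1/2$.
Section~\ref{numerical} bounds the error in the gradient of the regularized
problem.

{\bf Notation and Terminology.}
Smooth means infinitely differentiable, and $\C{C}^{1,\gamma}$ is the class of
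functions with $\gamma$-H\"older first derivatives.
We use the Euclidean norm and its induced matrix norm, and $\C{B}_\rho$ is a
closed ball of radius $\rho$.
The $L^p$ norm of a random variable is $\|\cdot\|_p$, and
$\langle\lambda\rangle=\max\{1,\lambda\}$.
Gradients, costates, and multipliers are row vectors.
The derivatives of $C$ and $\m{g}$ with respect to $\m{x}(0)$ and $\m{x}(T)$
are denoted $\nabla_0$ and $\nabla_T$.
Constants in pathwise bounds $\C{O}(\cdot)$ may be random, but they do not
depend on the smoothing scale $\eps\in(0,1]$.
Except in Section~\ref{example}, we fix $\gamma$ as in (\ref{gamma}) and a
number $\alpha<\alpha_*$ with $\gamma<2\alpha-1/2$.
Thus
\begin{equation}\label{exponents}
1/4<\alpha<1/2,\qquad \gamma<\alpha,\qquad \gamma<4\alpha-1 .
\end{equation}

\section{A Regularization Result}
\label{profile}
Consider one profile $w=w_k$, and put $a=\alpha_k$.
A constant factor in $w$ can be absorbed in the $\m{G}_i$.
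By \cite{MVN}, we may therefore assume that
\begin{equation}\label{MVN}
w(r)=\int_\R[K(r-u)-K(-u)]\,d\beta(u),
\end{equation}
where $\beta=\beta_k$ is a two-sided Brownian motion, $K(u)=u^{a-1/2}$ for
$u>0$, and $K(u)=0$ otherwise.
We also fix such a representation for the reflected profile $r\mapsto w(-r)$.
The probability space is enlarged if necessary, and objects belonging to
different $k$ are kept independent.

For $\lambda>0$, define the stationary Ornstein--Uhlenbeck process
\[
\eta_\lambda(r)=\sqrt{2\lambda}\int_{-\infty}^r e^{-\lambda(r-u)}\,d\beta(u).
\]
Integration by parts gives a version that is continuous in $(\lambda,r)$, and
\begin{equation}\label{OU}
d\eta_\lambda=-\lambda\eta_\lambda\,dr+\sqrt{2\lambda}\,d\beta,
\qquad
\E[\eta_\lambda(r)\eta_{\lambda'}(r)]
=\frac{2\sqrt{\lambda\lambda'}}{\lambda+\lambda'} .
\end{equation}
The process $\eta_\lambda$ has the law of $r\mapsto\eta_1(\lambda r)$.
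If $\C{I}$ is a bounded interval, then covering $\lambda\C{I}$ by unit intervals
gives $\E\sup_{\C{I}}|\eta_\lambda|^p\le c_p\langle\lambda\rangle$ for every
$p$.
Consequently,
\begin{equation}\label{supOU}
\bigl\|\sup\nolimits_{\C{I}}|\eta_\lambda|\bigr\|_p
\le c_{p,\delta}\langle\lambda\rangle^\delta
\quad\mbox{for all } p<\infty \mbox{ and } \delta>0.
\end{equation}

Let $\psi$ be a smooth function on $[0,\infty)$ that vanishes on $[1,\infty)$.
We call
\begin{equation}\label{signal}
S[\psi](r,\eps)
=\frac1{\sqrt2}\int_0^{1/\eps}\lambda^{-a}\psi(\eps\lambda)\eta_\lambda(r)\,
d\lambda
=\int_0^{1/\eps}\langle\lambda\rangle^{1-\alpha}\eta_\lambda(r)\,\nu(d\lambda)
\end{equation}
a {\it signal} of the profile $w$.
The signed measure $\nu$ has density at most
$c\lambda^{-a}\langle\lambda\rangle^{\alpha-1}$ in absolute value.
Since $\alpha<a<1$, its total variation is bounded independently of $\eps$.
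By (\ref{supOU}), the integral of
$\lambda^{-a}\langle\lambda\rangle^{\alpha-1}\sup_{\C{I}}|\eta_\lambda|$
over $(0,\infty)$ has moments of all orders.
Hence
\begin{equation}\label{crude}
S[\psi](r,\eps)=\C{O}(\eps^{\alpha-1})
\quad\mbox{uniformly for } r\in\C{I},
\end{equation}
with a constant that has moments of all orders.
Signals are continuous in $(r,\eps)$, and
\begin{equation}\label{rules}
\begin{array}{l}
\partial_\eps S[\psi]=\eps^{-1}S[x\psi'(x)], \\[.05in]
\partial_r S[\psi]=-\eps^{-1}S[x\psi(x)]
\quad\mbox{if}\quad \int_0^1x^{1/2-a}\psi(x)\,dx=0 .
\end{array}
\end{equation}
The second rule follows from (\ref{OU}), since the moment condition removes the
term $d\beta$.

\begin{proposition}\label{reg}
There are random functions $w^\eps(r)$ and $v^\eps(r)$ with the following
properties.
\begin{itemize}
\item[{\rm(a)}]
$w^\eps(r)$ is twice continuously differentiable in $(r,\eps)$, and
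$\partial_rv^\eps=\partial_\eps w^\eps$.
\item[{\rm(b)}]
$\partial_rw^\eps$, $\partial_\eps w^\eps$, and $v^\eps/\eps$ are signals.
On bounded intervals, their first partial derivatives are
$\C{O}(\eps^{\alpha-2})$, and $w^\eps-w=\C{O}(\eps^\alpha)$.
\item[{\rm(c)}]
For $r\ge0$, $w^\eps(r)$ is determined by $\beta(u)$, $u\le r$.
\item[{\rm(d)}]
$\E[v^\eps(r)\,\partial_rw^\eps(r)]=q'(\eps)$, where $q(\eps)$ is a constant
multiple of $\eps^{2a}$.
\end{itemize}
\end{proposition}

\begin{proof}
With $\kappa=(a-1/2)/\Gamma(3/2-a)$, we have
$K'(u)=\kappa\int_0^\infty\lambda^{1/2-a}e^{-\lambda u}d\lambda$ for $u>0$.
Take a smooth $\phi$ that equals $\kappa$ on $[0,1/2]$ and vanishes on
$[1,\infty)$.
Set $K_\eps(u)=0$ for $u\le0$, and
\[
K_\eps(u)=\int_0^\infty\lambda^{-1/2-a}\phi(\eps\lambda)(1-e^{-\lambda u})\,
d\lambda=\eps^{a-1/2}K_1(u/\eps)\quad\mbox{for }u>0 .
\]
Since $K_1'-K'=\C{O}(e^{-u/2})$ for $u\ge1$, the difference $K_1-K$ converges
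exponentially to a limit $L$ as $u\to\infty$.
If a smooth $\varphi$ supported in $(1/2,1)$ is added to $\phi$, then the
numbers
\[
L,\qquad \int_0^1x^{1/2-a}\phi\,dx,\qquad \int_0^1x^{-1/2-a}\phi'\,dx
\]
change by $\int x^{-1/2-a}\varphi$, $\int x^{1/2-a}\varphi$, and
$(a+\frac12)\int x^{-3/2-a}\varphi$.
These functionals are linearly independent, so we can choose $\phi$ to make all
three numbers vanish.

Then $K_\eps\to K$ pointwise as $\eps\to0$.
Also, $K_\eps(u)-K_1(u)\to0$ as $u\to\infty$, which says that
$\int\lambda^{-1/2-a}[\phi(\eps\lambda)-\phi(\lambda)]\,d\lambda=0$.
Differentiation at $\eps=1$ gives $\int x^{1/2-a}\phi'\,dx=0$.
Thus $\phi$, $\phi'$, and $\phi'(x)/x$ all satisfy the moment condition in
(\ref{rules}).
The stochastic Fubini theorem yields
\[
S[\phi]=\int_\R K_\eps'(r-u)\,d\beta(u),\qquad
S[-\phi']=\int_\R\partial_\eps K_\eps(r-u)\,d\beta(u).
\]
Define
\begin{equation}\label{weps}
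w^\eps(r)=w(r)+\int_0^\eps S[-\phi'](r,\eps')\,d\eps',
\qquad v^\eps=\eps\,S[\phi'(x)/x].
\end{equation}
By (\ref{crude}), the integral converges and is $\C{O}(\eps^\alpha)$.
The increment $w^\eps(r)-w^\eps(r')$ is the Wiener integral of
$K_\eps(r-u)-K_\eps(r'-u)$.
Since $K_\eps$ is Lipschitz continuous on $\R$, this increment equals the
integral of $S[\phi]$ from $r'$ to $r$.
By continuity, the identity holds almost surely for all $r$, $r'$, and $\eps$
at once, so $\partial_rw^\eps=S[\phi]$.
Parts (a) and (b) now follow from (\ref{crude}) and (\ref{rules}), and (c)
follows from (\ref{MVN}) and (\ref{weps}).
By (\ref{OU}) and a change of variables, the covariance of two signals of $w$
at the same point is a constant multiple of $\eps^{2a-2}$, which gives (d).
\end{proof}

\section{An Averaging Estimate}
\label{averaging}
In this section and the next, we consider a single rough field and append time
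to the state.
The dynamics are then autonomous:
\begin{equation}\label{auto}
\dot{\m{y}}=\m{F}(\m{y})
=\m{G}\bigl(\m{y},w_1(\sigma_1(\m{y})),\ldots,w_m(\sigma_m(\m{y}))\bigr),
\qquad \m{y}\in\R^d .
\end{equation}
For functions of $(\m{y},\g{\omega})\in\R^d\times\R^m$, we write $\nabla$ for
the derivative in $\m{y}$ and $\partial_k$ for the derivative in $\omega_k$.
We begin under the following assumption, which is removed in
Lemma~\ref{flow}.

{\it Local Form.}
There are concentric balls $\C{B}_\rho\subset\C{B}_{2\rho}$ in $\R^d$ such
that, on $\C{B}_{2\rho}\times\R^m$, the function $\m{G}$ and each of its
derivatives are bounded, each $\sigma_k$ is positive, and each
$\nabla\sigma_k\m{G}$ is bounded below by a positive constant.

Smoothing the profiles changes the mean velocity, and we compensate for this
change.
With $q_k$ from Proposition~\ref{reg}, define
\begin{equation}\label{Geps}
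\m{d}_k=\partial_k^2\m{G}
-2\,\frac{\nabla\sigma_k\,\partial_k\m{G}}{\nabla\sigma_k\,\m{G}}\,
\partial_k\m{G},
\qquad
\m{G}^\eps=\m{G}+\sum_kq_k(\eps)\m{d}_k,
\end{equation}
and
\begin{equation}\label{Feps}
\m{F}^\eps(\m{y})=\m{G}^\eps\bigl(\m{y},w_1^\eps(\sigma_1(\m{y})),\ldots,
w_m^\eps(\sigma_m(\m{y}))\bigr).
\end{equation}
Note that $q_k=\C{O}(\eps^{2\alpha})$ and $q_k'=\C{O}(\eps^{2\alpha-1})$, with
deterministic constants, and that $\m{F}^\eps-\m{F}=\C{O}(\eps^\alpha)$.
There are deterministic $\bar\eps,\bar h\in(0,1]$ such that, for
$\eps\le\bar\eps$, the speeds $\mu_k:=\nabla\sigma_k\m{G}^\eps$ have a common
positive lower bound, and the solution $\m{y}=\m{y}^\eps(t,\m{y}_0)$ of
$\dot{\m{y}}=\m{F}^\eps(\m{y})$ starting at $\m{y}_0\in\C{B}_\rho$ stays in the
interior of $\C{B}_{2\rho}$ for $0\le t\le\bar h$.

Let $W_k$, $\zeta_k$, $\xi_k$, and $v_k$ be the values of $w_k^\eps$,
$\partial_rw_k^\eps$, $\partial_\eps w_k^\eps$, and $v_k^\eps$ at
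$r=\tau_k(t):=\sigma_k(\m{y}(t))$.
Put $\g{\Phi}=\partial\m{y}/\partial\m{y}_0$ and $\m{z}=\partial_\eps\m{y}$,
and define
\[
\m{e}_k=\partial_k\m{G}^\eps/\mu_k,\qquad
\m{B}_0=\nabla\m{G}^\eps,\qquad
\m{B}_k=\m{e}_k\nabla\sigma_k .
\]
Then $\dot W_k=\mu_k\zeta_k$ and $\dot v_k=\mu_k\xi_k$.
The Jacobian of $\m{F}^\eps$ along the solution is
$\m{A}=\m{B}_0+\sum_k\m{B}_k\dot W_k$, where sums run from $1$ to $m$, and
\begin{equation}\label{var}
\dot{\g{\Phi}}=\m{A}\g{\Phi},\qquad
\dot{\m{z}}=\m{A}\m{z}+\sum_k(\m{e}_k\dot v_k+q_k'\m{d}_k),\qquad
\g{\Phi}(0)=\m{I},\quad \m{z}(0)=\m{0}.
\end{equation}

Collect the variables in $\m{U}=(\m{y},W_1,\ldots,W_m,\g{\Phi},\m{z})$.
Let $\C{U}$ be the set where $\m{y}\in\C{B}_{2\rho}$ and
$\|\g{\Phi}-\m{I}\|+\|\m{z}\|\le1/2$.
Let $\theta$ be the smaller of $\bar h$ and the first time at which this sum
equals $1/2$.
A {\it coefficient} is a deterministic smooth function of $\m{U}$, possibly
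depending on $\eps$ and other parameters, such that the function and each of
its derivatives are bounded on $\C{U}$ uniformly in the parameters.
For a signal $S$ of $w_k$, write $S(t)=S(\tau_k(t),\eps)$.
The equations above have the form
\begin{equation}\label{U}
\dot{\m{U}}=\m{V}_0(\m{U})+\sum_j\m{V}_j(\m{U})S_j(t),
\qquad \|\m{V}_0\|\le c\,\eps^{-1/2}\ \mbox{ on }\C{U},
\end{equation}
where the $S_j$ are the $\zeta_k$ and $\xi_k$, and the $\m{V}_j$ in the sum are
coefficients.
The bound on $\m{V}_0$ holds because $2\alpha-1>-1/2$.

For a coefficient $f$ and signals $S$ and $\tilde S$, define
\begin{equation}\label{I}
I_1(t)=\int_0^tf(\m{U})S\,dt',\qquad
I_2(t)=\int_0^tf(\m{U})\bigl(S\tilde S-
\E[S(0,\eps)\tilde S(0,\eps)]\bigr)\,dt' .
\end{equation}
The expectation in $I_2$ is taken at the deterministic point $r=0$.
It vanishes when $S$ and $\tilde S$ belong to different profiles.

\begin{lemma}\label{avg}
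Suppose that Local Form holds.
For every $2\le p<\infty$ and $\delta>0$, there is a constant $c$, independent
of the deterministic data $\m{y}_0\in\C{B}_\rho$ and $\eps\le\bar\eps$, such
that
\[
\Bigl\|\sup_{t\le\theta}|I_1(t)|\Bigr\|_p\le c\,\eps^{-1/2-\delta},
\qquad
\Bigl\|\sup_{t\le\theta}|I_2(t)|\Bigr\|_p\le c\,\eps^{2\alpha-3/2-\delta}.
\]
\end{lemma}

\begin{proof}
We first construct martingales along the trajectory.
For $\m{r}\in[0,\infty)^m$, let $\C{G}_{\m{r}}$ be the completed $\sigma$-field
generated by $\beta_k(u)$, $u\le r_k$, $1\le k\le m$.
Vectors are ordered componentwise.
Consider the differential equation in which each $w_k^\eps$ is replaced by
$w_k^\eps(\min\{\cdot,r_k\})$.
Its right side is Lipschitz continuous, and its solution is
$\C{G}_{\m{r}}$-measurable by Proposition~\ref{reg}(c) and the positivity of
the $\sigma_k$.
The $\sigma_k$ increase along both this solution and $\m{y}$, and the two
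solutions agree until some $\sigma_k$ exceeds $r_k$.
Hence $\{\g{\tau}(t)\le\m{r}\}\in\C{G}_{\m{r}}$; that is, $\g{\tau}(t)$ is a
stopping point.
The same comparison, together with (\ref{var}), shows that $\m{U}$ and the
Ornstein--Uhlenbeck processes of $w_k$ evaluated at $\tau_k(t)$ are adapted to
$\C{G}_{\g{\tau}(t)}$.

The optional sampling theorem for directed index sets
\cite[Chap.~2, Sect.~8]{EK} states that
$\E[X(\g{\tau}')\mid\C{G}_{\g{\tau}}]=X(\g{\tau})$ for a continuous
$\C{G}_{\m{r}}$-martingale $X$ and bounded stopping points
$\g{\tau}\le\g{\tau}'$.
Apply it to $\beta_k(r_k)$ and to $\beta_k(r_k)\beta_l(r_l)-\delta_{kl}r_k$.
It follows that the processes $M_k(t)=\beta_k(\tau_k(t))$ are continuous
martingales with $d\langle M_k,M_l\rangle=\delta_{kl}\mu_k\,dt$.

Put $R=1/\eps$.
For $i=1,2,3$, choose any profile index $k_i$ and any rate
$\lambda_i\in(0,R]$.
Let $P_i(t)$ be the Ornstein--Uhlenbeck process of $w_{k_i}$ with rate
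$\lambda_i$, evaluated at $\tau_{k_i}(t)$.
Set
\[
\varrho_{ij}=\delta_{k_ik_j}
\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j},
\qquad P_\emptyset=1,\qquad P_{ij}=P_iP_j-\varrho_{ij},
\]
\[
P_{123}=P_{12}P_3-\varrho_{13}P_2-\varrho_{23}P_1 .
\]
By (\ref{OU}), we have
$d\langle P_i,P_j\rangle=
\varrho_{ij}(\lambda_i\mu_{k_i}+\lambda_j\mu_{k_j})\,dt$.
It\^o's formula therefore gives, for each nonempty $A\subset\{1,2,3\}$,
\begin{equation}\label{Wick}
dP_A=-\Bigl(\sum_{i\in A}\lambda_i\mu_{k_i}\Bigr)P_A\,dt
+\sum_{i\in A}\sqrt{2\lambda_i}\,P_{A\setminus\{i\}}\,dM_{k_i}.
\end{equation}

Write $\ell_i=\langle\lambda_i\rangle$, $\ell_A=\max_{i\in A}\ell_i$, and
\[
\C{N}(X)=\Bigl\|\sup_{t\le\theta}\Bigl|\int_0^tX\,dt'\Bigr|\Bigr\|_p .
\]
The symbol $\lesssim$ denotes an inequality that holds, for every $\delta>0$,
up to a factor $cR^\delta$ with $c$ independent of $\m{y}_0$, $\eps$, and the
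rates.
Since the $\tau_k$ remain in a fixed bounded interval, (\ref{supOU}) shows that
every $L^p$ norm of $\sup_t|P_A|$ is $\lesssim1$.

We claim that, for each coefficient $f$, there are coefficients $f_j$ with
\begin{equation}\label{step}
\ell_A\,\C{N}(fP_A)\lesssim R^{1/2}+\sum_j\C{N}(f_jP_AS_j).
\end{equation}
This is immediate when $\ell_A=1$.
Otherwise, $\tilde f=\ell_Af/\sum_{i\in A}\lambda_i\mu_{k_i}$ is a coefficient,
uniformly in the rates.
By (\ref{U}) and (\ref{Wick}),
\begin{eqnarray*}
\ell_AfP_A\,dt&=&-d(\tilde fP_A)
+\tilde f\sum_{i\in A}\sqrt{2\lambda_i}\,P_{A\setminus\{i\}}\,dM_{k_i}\\
&&{}+P_A\nabla_U\tilde f\Bigl(\m{V}_0+\sum_j\m{V}_jS_j\Bigr)dt .
\end{eqnarray*}
After integration, the first term contributes $\lesssim1$.
The martingale contributes $\lesssim R^{1/2}$ by the Burkholder--Davis--Gundy
inequality, and the term with $\m{V}_0$ has the same bound.
This proves (\ref{step}) with $f_j=\nabla_U\tilde f\,\m{V}_j$.

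We use (\ref{step}) three times.
First, bounding $S_j$ by (\ref{crude}) gives, for every coefficient $f$,
\begin{equation}\label{first}
\C{N}(fP_A)\lesssim R^{1-\alpha}/\ell_A .
\end{equation}
In the other two applications, we expand $S_j$ by (\ref{signal}) and apply
Minkowski's inequality.
Since $\varrho_{ij}\le2(\ell_i/\ell_j)^{1/2}$ and $\alpha<1/2$, we have
\begin{equation}\label{rho}
\ell_j^{1-\alpha}\varrho_{ij}\le2\ell_i^{1/2}R^{1/2-\alpha}.
\end{equation}

Next, take $A=\{1\}$.
The identity $P_1P_2=P_{12}+\varrho_{12}$, with (\ref{first}) and (\ref{rho}),
yields
\[
\C{N}(f_jP_1S_j)\lesssim
\sup_{\lambda_2}\ell_2^{1-\alpha}
\Bigl(\frac{R^{1-\alpha}}{\ell_{12}}+\varrho_{12}\Bigr)
\lesssim R^{1-\alpha}\ell_1^{-\alpha}+\ell_1^{1/2}R^{1/2-\alpha}.
\]
By (\ref{step}),
\[
\ell_1^{1-\alpha}\C{N}(fP_1)\lesssim
R^{1/2}+R^{1-\alpha}\ell_1^{-2\alpha}+R^{1-2\alpha}.
\]
If $\ell_1\ge R^{1/2}$, each term on the right is at most $R^{1/2}$, because
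$\alpha>1/4$.
If $\ell_1<R^{1/2}$, we use $\C{N}(fP_1)\lesssim1$ instead.
In both cases,
\begin{equation}\label{second}
\ell_1^{1-\alpha}\C{N}(fP_1)\lesssim R^{1/2}.
\end{equation}

Finally, take $A=\{1,2\}$.
Use $P_{12}P_3=P_{123}+\varrho_{13}P_2+\varrho_{23}P_1$.
Estimate the first term by (\ref{first}) and the other two by (\ref{second})
and (\ref{rho}).
This gives
\[
\C{N}(f_jP_{12}S_j)\lesssim R^{1-\alpha}
\bigl(\ell_{12}^{-\alpha}+\ell_1^{1/2}\ell_2^{\alpha-1}
+\ell_2^{1/2}\ell_1^{\alpha-1}\bigr).
\]
Inserting this in (\ref{step}), we obtain
\begin{eqnarray}
(\ell_1\ell_2)^{1-\alpha}\C{N}(fP_{12})
&\lesssim& R^{1/2}\ell_{12}^{1-2\alpha}
+R^{1-\alpha}\bigl(\ell_{12}^{1-3\alpha}+\ell_{12}^{1/2-\alpha}\bigr)
\nonumber\\
&\lesssim& R^{3/2-2\alpha},\label{third}
\end{eqnarray}
since $1-3\alpha<1/2-\alpha$ and $1\le\ell_{12}\le R$.

By (\ref{signal}), $S$ is the integral of $\ell_1^{1-\alpha}P_1$ against a
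measure of bounded total variation.
The centered product in $I_2$ is the integral of
$(\ell_1\ell_2)^{1-\alpha}P_{12}$ against the product of two such measures.
Thus (\ref{second}) and (\ref{third}) prove the lemma.
\end{proof}

\section{Stability with Respect to the Initial State and the Smoothing Scale}
\label{stability}
We now express $\m{z}$ and the derivatives of $\g{\Phi}$ through the integrals
(\ref{I}).
The following computations hold for $t\le\theta$, so that
$\|\g{\Phi}^{-1}\|\le2$.
Their remainders are uniform in $t$ and $\m{y}_0$.

By (\ref{var}),
\[
\g{\Phi}^{-1}\m{z}=
\sum_k\int_0^t\g{\Phi}^{-1}(\m{e}_k\dot v_k+q_k'\m{d}_k)\,dt' .
\]
Define $\m{e}_{kl}=\mu_l(\partial_l\m{e}_k-\m{B}_l\m{e}_k)$, so that
\[
\frac{d}{dt}(\g{\Phi}^{-1}\m{e}_k)=\g{\Phi}^{-1}
\Bigl(\nabla\m{e}_k\,\m{G}^\eps-\m{B}_0\m{e}_k+\sum_l\m{e}_{kl}\zeta_l\Bigr).
\]
Since $\partial_k\mu_k=\nabla\sigma_k\partial_k\m{G}^\eps$, we find that
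\[
\m{e}_{kk}=\partial_k^2\m{G}^\eps
-2\,\frac{\nabla\sigma_k\,\partial_k\m{G}^\eps}{\mu_k}\,\partial_k\m{G}^\eps
=\m{d}_k+\C{O}(\eps^{2\alpha}).
\]
This is the reason for the choice (\ref{Geps}).
Integrating by parts and using $v_k=\C{O}(\eps^\alpha)$ gives
\begin{equation}\label{z}
\g{\Phi}^{-1}\m{z}=-\sum_{k,l}\int_0^t\g{\Phi}^{-1}\m{e}_{kl}
\,(v_k\zeta_l-\delta_{kl}q_k')\,dt'+\C{O}(\eps^\alpha+\eps^{4\alpha-1}).
\end{equation}
By Proposition~\ref{reg}(b) and (d), each component of each integral in
(\ref{z}) is $\eps$ times an integral of type $I_2$.

Let $D$ be the derivative with respect to $\eps$ or to one component of
$\m{y}_0$.
Then $D\eps$ is $1$ or $0$, the vector $D\m{y}$ is $\m{z}$ or a column of
$\g{\Phi}$, and
\[
DW_k=(\nabla\sigma_kD\m{y})\zeta_k+(D\eps)\xi_k=\C{O}(\eps^{\alpha-1}).
\]
The time derivative of $\g{\Phi}^{-1}D\g{\Phi}$ is
$\g{\Phi}^{-1}(D\m{A})\g{\Phi}$.
Integrating the terms $\m{B}_kD\dot W_k$ by parts, we obtain
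\[
\g{\Phi}^{-1}D\g{\Phi}=\sum_k\Bigl[\g{\Phi}^{-1}\m{B}_k\g{\Phi}\,DW_k\Bigr]_0^t
+\int_0^t\g{\Phi}^{-1}\m{Q}\g{\Phi}\,dt',
\]
where
\[
\m{Q}=D\m{B}_0+\sum_k(D\m{B}_k)\dot W_k
-\sum_k(\dot{\m{B}}_k+\m{B}_k\m{A}-\m{A}\m{B}_k)DW_k .
\]
When $\m{Q}$ is expanded by the chain rule, the product $(DW_k)\dot W_l$ is
multiplied by
\[
\g{\Omega}_{kl}=\partial_k\m{B}_l-\partial_l\m{B}_k
-\m{B}_k\m{B}_l+\m{B}_l\m{B}_k .
\]
This is the curvature term in the classical formula for the variation of a
parallel transport, and it vanishes when $k=l$.
The dependence of $\m{B}_k$ on $q_1,\ldots,q_m$ produces terms containing
$q_l'\dot W_k$.
All the other terms, including the boundary terms, are
$\C{O}(\eps^{\alpha-1})$.
Therefore
\begin{eqnarray}
\g{\Phi}^{-1}D\g{\Phi}&=&\sum_{k\neq l}\int_0^t
\g{\Phi}^{-1}\g{\Omega}_{kl}\g{\Phi}\,\mu_l
\bigl[(\nabla\sigma_kD\m{y})\zeta_k+(D\eps)\xi_k\bigr]\zeta_l\,dt'\nonumber\\
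&&{}+(D\eps)\sum_{k,l}q_l'\int_0^t
\g{\Phi}^{-1}\frac{\partial\m{B}_k}{\partial q_l}\g{\Phi}\,\mu_k\zeta_k\,dt'
+\C{O}(\eps^{\alpha-1}).\label{DPhi}
\end{eqnarray}
The first sum consists of integrals of type $I_2$, because the two signals in
each product belong to different profiles.
The second consists of integrals of type $I_1$ multiplied by
$\C{O}(\eps^{2\alpha-1})$.
These two identities lead to bounds that hold for all initial states at once.

\begin{lemma}\label{local}
Suppose that Local Form holds.
Almost surely, there are $h>0$ and $\eps_0>0$ such that, uniformly for
$0\le t\le h$, $\m{y}_0\in\C{B}_\rho$, and $0<\eps\le\eps_0$,
\begin{equation}\label{bounds}
\|\g{\Phi}-\m{I}\|\le\tfrac14,\qquad
\m{z}=\C{O}(\eps^\gamma),\qquad
D\g{\Phi}=\C{O}(\eps^{\gamma-1}).
\end{equation}
\end{lemma}

\begin{proof}
Only finitely many scalar integrals $I_1$ and $I_2$ occur in (\ref{z}) and
(\ref{DPhi}).
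For each $j$ with $2^{-j}\le\bar\eps$, choose a deterministic grid in
$\C{B}_\rho\times[2^{-j-1},2^{-j}]$ with $\C{O}(2^{4j(d+1)})$ points.
Choose it so that every $(\m{y}_0,\eps)$ in this set is within $2^{-4j}$ of a
grid point whose last coordinate is at least $\eps$.

Define $\delta>0$ by $2\delta=2\alpha-1/2-\gamma$.
By Lemma~\ref{avg}, the $L^p$ norms of
$\eps^{2\alpha-\gamma}\sup_{t\le\theta}|I_1|$ and
$\eps^{1-\gamma}\sup_{t\le\theta}|I_2|$ are at most $c\eps^\delta$.
If $p\delta>4(d+1)$, then the sum of their $p$-th moments over all the grids is
finite.
Hence, almost surely,
\begin{equation}\label{grid}
I_1=\C{O}(\eps^{\gamma-2\alpha}),\qquad I_2=\C{O}(\eps^{\gamma-1}),
\end{equation}
uniformly over all grid points and all $t\le\theta$.
Fix a sample for which (\ref{grid}) and the bounds of Section~\ref{profile}
hold.
The rest of the proof is deterministic.

Let $\eps_0\le\bar\eps$ be a power of $2$, let $0<h\le\bar h$, and define the
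continuous function
\[
\Delta(\eps)=\max\{\|\g{\Phi}-\m{I}\|+\|\m{z}\|:
0\le t\le h,\ \m{y}_0\in\C{B}_\rho\}.
\]
Suppose that $\Delta<1/2$ on an interval $[\eps_1,\eps_0]$.
Then $\theta\ge h$ at every point of the convex set
$\C{P}=\C{B}_\rho\times[\eps_1,\eps_0]$.
None of the constants below depends on $\eps_1$, $\eps_0$, or $h$.

For $t\le h$ and parameters in $\C{P}$, we have $D\m{y}=\C{O}(1)$.
The second derivatives of $\m{F}^\eps(\m{y})$ in $(\m{y},\eps)$ are
$\C{O}(\eps^{-2})$ by Proposition~\ref{reg}.
Since $\g{\Phi}$ and $\g{\Phi}^{-1}$ are bounded, variation of constants gives
$D\m{U}=\C{O}(\eps^{-2})$.
The signals $\zeta_k$, $\xi_k$, and $v_k/\eps$ are $\C{O}(\eps^{-1})$, and
their derivatives $D$ are $\C{O}(\eps^{-2})$.
The coefficients in (\ref{z}) and (\ref{DPhi}) have bounded derivatives in
$(\m{U},q_1,\ldots,q_m)$, and the centering constants have derivatives
$\C{O}(\eps^{-3})$.
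Thus $DI_1$ and $DI_2$ are $\C{O}(\eps^{-4})$.
Each point of $\C{P}$ is within $\C{O}(\eps^4)$ of a grid point in $\C{P}$ from
the same dyadic range, so passing to that grid point changes $I_1$ and $I_2$ by
$\C{O}(1)$.
Consequently, (\ref{grid}) holds throughout $\C{P}$ for $t\le h$.

Substituting (\ref{grid}) in (\ref{z}) and (\ref{DPhi}), and using
(\ref{exponents}), gives $\m{z}=\C{O}(\eps^\gamma)$ and
$D\g{\Phi}=\C{O}(\eps^{\gamma-1})$ on $\C{P}$.
Integrating $\partial_\eps\g{\Phi}$ from $\eps$ to $\eps_0$ yields
\[
\Delta(\eps)\le\Delta(\eps_0)+c\,\eps_0^\gamma
\quad\mbox{for all }\eps\in[\eps_1,\eps_0].
\]
Choose $\eps_0$ so that $c\eps_0^\gamma\le1/8$, and then choose $h$ so that
$\Delta(\eps_0)\le1/8$.
We have shown that $\Delta<1/2$ on $[\eps_1,\eps_0]$ implies $\Delta\le1/4$
there.
By continuity, $\Delta\le1/4$ on $(0,\eps_0]$, and (\ref{bounds}) follows.
\end{proof}

We now drop Local Form.
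Call a point $\m{y}$ transversal if
$\nabla\sigma_k(\m{y})\m{F}(\m{y})\neq0$ for all $k$.
These points form an open set on which the signs are locally constant.
Where the $k$-th sign is negative, we replace $w_k$ and $\sigma_k$ by
$w_k(-\,\cdot)$ and $-\sigma_k$ before regularizing; this leaves $\m{F}$
unchanged.
With this convention, (\ref{Geps}) and (\ref{Feps}) define $\m{F}^\eps$ near any
compact set of transversal points once $\eps$ is small.

\begin{lemma}\label{flow}
Let $\m{G}$ and the $\sigma_k$ in $(\ref{auto})$ be deterministic and smooth,
and let the profiles be as in Dynamics Structure.
Almost surely, the following holds for every solution $\bar{\m{y}}$ of
$(\ref{auto})$ on an interval $[0,L]$ that consists of transversal points.
There are $L'>L$ and a ball $\C{B}$ centered at $\bar{\m{y}}(0)$ such that
$(\ref{auto})$ has a unique solution $\m{y}(t,\m{y}_0)$ on $[0,L']$ for each
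initial state $\m{y}_0\in\C{B}$.
This solution is transversal, the map $\m{y}$ is $\C{C}^{1,\gamma}$ on
$[0,L']\times\C{B}$, and $\partial\m{y}/\partial\m{y}_0$ is invertible.
Moreover, uniformly on $[0,L']\times\C{B}$ for small $\eps$,
\begin{equation}\label{rates}
\m{y}^\eps-\m{y}=\C{O}(\eps^{1+\gamma}),\qquad
\nabla_{(t,y_0)}(\m{y}^\eps-\m{y})=\C{O}(\eps^\gamma).
\end{equation}
\end{lemma}

\begin{proof}
First suppose that Local Form holds, and work on $[0,h]\times\C{B}_\rho$ with
$h$ from Lemma~\ref{local}.
The first derivatives of $\m{F}^\eps$ in $(\m{y},\eps)$ are
$\C{O}(\eps^{\alpha-1})$.
Together with (\ref{bounds}), this shows that all first derivatives of
\[
\nabla_{(t,y_0)}\m{y}^\eps=(\m{F}^\eps(\m{y}^\eps),\g{\Phi})
\]
with respect to $(t,\m{y}_0,\eps)$ are $\C{O}(\eps^{\gamma-1})$.
Also, $\partial_\eps\m{y}^\eps=\C{O}(\eps^\gamma)$.
Integration in $\eps$ shows that $\m{y}^\eps$ converges to a continuously
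differentiable map $\m{y}$ at the rates (\ref{rates}).
The limit solves (\ref{auto}), and its Jacobian in $\m{y}_0$ is within $1/4$ of
$\m{I}$.
For two points at distance $\eps\le\eps_0$, comparison with $\m{y}^\eps$ bounds
the difference of the derivatives of $\m{y}$ by
$\C{O}(\eps^\gamma)+\eps\,\C{O}(\eps^{\gamma-1})$.
Hence $\m{y}$ is $\C{C}^{1,\gamma}$.

If $\hat{\m{y}}$ is any solution of (\ref{auto}) in the interior of
$\C{B}_\rho$ on $[0,t]$, where $t\le h$, then
\[
\frac{d}{du}\,\m{y}^\eps(t-u,\hat{\m{y}}(u))
=\frac{\partial\m{y}^\eps}{\partial\m{y}_0}(t-u,\hat{\m{y}}(u))\,
(\m{F}-\m{F}^\eps)(\hat{\m{y}}(u))=\C{O}(\eps^\alpha).
\]
Integrating and letting $\eps\to0$ gives
$\hat{\m{y}}(t)=\m{y}(t,\hat{\m{y}}(0))$.
Thus solutions are locally unique forward in time.

Next we reduce the general case to countably many deterministic instances of
Local Form.
Fix a choice of reflections and an integer $r_0$.
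Replace $w_k$ by the fractional Brownian motion $w_k(r_0+\cdot)-w_k(r_0)$, and
replace $\sigma_k$ by $\sigma_k-r_0$.
Append constant states $\m{o}\in\R^m$, and replace $\m{G}(\m{y},\g{\omega})$ by
$\m{G}(\m{y},\m{o}+\g{\omega})$.
On the slice $o_k=w_k(r_0)$, the enlarged system is the original one.
By (\ref{weps}) and (\ref{Geps}), the same is true of the regularized systems.

For the enlarged system, consider the deterministic open set of pairs of a
state and a vector $\g{\omega}$ at which all $\sigma_k$ and
$\nabla\sigma_k\m{G}$ are positive.
Cover it by the interiors of countably many products of two balls, each chosen
so that the product with doubled radii still lies in the set.
For each product, compose $\m{G}$ with a smooth map of $\g{\omega}$ that has
bounded derivatives, takes values in the doubled ball, and is the identity on
the original ball.
The resulting system satisfies Local Form.
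Discard the null sets for all choices of reflections, $r_0$, and balls.

Near any transversal point, and for small $\eps$, the fields $\m{F}$ and
$\m{F}^\eps$ agree with those of one of these systems on the slice
$o_k=w_k(r_0)$.
The first part of the proof holds for all initial states, so it applies on this
random slice.
Hence every transversal point has a neighborhood on which the conclusions hold
for a positive time.

Finally, cover $\bar{\m{y}}([0,L])$ by finitely many such neighborhoods.
The local flows agree on overlaps by uniqueness.
For $\m{y}_0$ near $\bar{\m{y}}(0)$, $L'$ near $L$, and a large fixed integer
$j$, the flow for time $t\le L'$ is the composition of $j$ local flows for time
$t/j$.
The same holds for the regularized flow.
Composition preserves the class $\C{C}^{1,\gamma}$, the invertibility of the
Jacobians, and the rates (\ref{rates}).
\end{proof}

\section{Objective Derivative with Respect to the Switch Points}
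\label{DSP}
We return to (\ref{SP}).
For a rough $\m{F}_i$, let $\m{F}_i^\eps$ be the regularization of
Section~\ref{stability}.
The vectors $\m{d}_k$ have zero time component, so the appended state is still
the time.
For the other fields, put $\m{F}_i^\eps=\m{F}_i$.
Given a transversal trajectory $\m{x}$, let $\m{y}^\eps$ be the solution of the
regularized dynamics with the same switch points and initial state.
Define
\begin{equation}\label{Phi}
\g{\Phi}(t)=\lim_{\eps\to0}\g{\Phi}^\eps(t),\qquad
\dot{\g{\Phi}}^\eps=\nabla_x\m{F}_i^\eps(\m{y}^\eps,t)\g{\Phi}^\eps
\ \mbox{ on }(s_i,s_{i+1}),\quad \g{\Phi}^\eps(0)=\m{I}.
\end{equation}
A {\it costate} is a function $\m{p}$ that satisfies, for some multiplier
$\g{\pi}\in\R^n$,
\begin{equation}\label{p}
\m{p}(t)\g{\Phi}(t)=\m{p}(0),\qquad
\m{p}(0)=-\nabla_0(C+\g{\pi}\m{g}),\qquad
\m{p}(T)=\nabla_T(C+\g{\pi}\m{g}),
\end{equation}
where the derivatives are evaluated at $(\m{x}(0),\m{x}(T))$.
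On an interval where $\m{F}_i$ is continuously differentiable, the first
relation gives the usual equation $\dot{\m{p}}=-\m{p}\nabla_x\m{F}_i$.
The {\it shooting matrix} is
\[
\C{L}=\nabla_0\m{g}+\nabla_T\m{g}\,\g{\Phi}(T).
\]

\begin{theorem}\label{main}
Suppose that Dynamics Structure holds; in particular, the profiles are
independent and all their indices exceed $1/4$.
There is an event of probability one on which the following statements hold for
all continuously differentiable $C$ and $\m{g}$, all switch points $\m{s}$, and
every transversal solution $\m{x}$ of the boundary-value problem in
$(\ref{SP})$.
\begin{itemize}
\item[{\rm(a)}]
The limit in $(\ref{Phi})$ exists uniformly on $[0,T]$.
The matrix $\g{\Phi}(t)$ is invertible, and it is the derivative of the state at
time $t$ with respect to the initial state.
\item[{\rm(b)}]
If $\C{L}$ is invertible, then $(\ref{p})$ has a unique solution.
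For switch points near $\m{s}$, the boundary-value problem has a unique solution
with initial state near $\m{x}(0)$.
Its objective value is a continuously differentiable function of the switch
points, and for $0<i<N$,
\[
\frac{\partial C}{\partial s_i}(\m{s})=
H_{i-1}(\m{x}(s_i),\m{p}(s_i),s_i)-H_i(\m{x}(s_i),\m{p}(s_i),s_i).
\]
\item[{\rm(c)}]
If, in addition, $C$, $\m{g}$, and the $\m{F}_i$ that are not rough have locally
Lipschitz derivatives, then the objective is $\C{C}^{1,\gamma}$ near $\m{s}$
for every $\gamma$ satisfying $(\ref{gamma})$.
\end{itemize}
\end{theorem}

\begin{proof}
Intersect the events of Lemma~\ref{flow} over the rough fields and over a
sequence of exponents increasing to $2\alpha_*-1/2$.
Let $\g{\varphi}_i(\g{\chi},t_0,t_1)$ be the state reached at time $t_1$ under
$\m{F}_i$, starting from $\g{\chi}$ at time $t_0$.
Near $(\m{x}(s_i),s_i,s_{i+1})$, this map is well defined and continuously
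differentiable.
For rough $\m{F}_i$ this is Lemma~\ref{flow}, and otherwise it is the classical
theorem on dependence on initial data.
Part (a) follows from the same two results, (\ref{rates}), and the chain rule.

The derivative of $\g{\varphi}_i$ in $t_1$ is $\m{F}_i(\g{\varphi}_i,t_1)$.
Since $\g{\varphi}_i$ is unchanged when $(\g{\chi},t_0)$ moves forward along a
solution, its derivative in $t_0$ is
$-\nabla_\chi\g{\varphi}_i\,\m{F}_i(\g{\chi},t_0)$.
Composing these maps gives the terminal state $\g{\varphi}(\g{\chi},\m{s})$ as a
continuously differentiable function of the initial state and the switch
points.
At the given solution,
\begin{equation}\label{dphi}
\nabla_\chi\g{\varphi}=\g{\Phi}(T),\qquad
\frac{\partial\g{\varphi}}{\partial s_i}
=\g{\Phi}(T)\g{\Phi}(s_i)^{-1}(\m{F}_{i-1}-\m{F}_i)(\m{x}(s_i),s_i).
\end{equation}

The boundary condition is
$\m{g}(\g{\chi},\g{\varphi}(\g{\chi},\m{s}))=\m{0}$, and the Jacobian of its
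left side in $\g{\chi}$ is $\C{L}$.
When $\C{L}$ is invertible, the implicit function theorem gives a locally
unique, continuously differentiable solution $\g{\chi}(\m{s})$.
The conditions (\ref{p}) reduce to
\begin{equation}\label{pi}
\g{\pi}\C{L}=-\nabla_0C-\nabla_TC\,\g{\Phi}(T),
\end{equation}
so they determine $\g{\pi}$ and $\m{p}$ uniquely.
With this $\g{\pi}$ fixed, the function
$(C+\g{\pi}\m{g})(\g{\chi},\g{\varphi}(\g{\chi},\m{s}))$ equals the objective
when $\g{\chi}=\g{\chi}(\m{s})$.
By (\ref{pi}), its gradient in $\g{\chi}$ vanishes at the given solution.
Hence (\ref{p}) and (\ref{dphi}) give
\[
\frac{\partial C}{\partial s_i}(\m{s})
=\m{p}(T)\frac{\partial\g{\varphi}}{\partial s_i}
=\m{p}(s_i)(\m{F}_{i-1}-\m{F}_i)(\m{x}(s_i),s_i),
\]
which proves (b).
Under the assumptions of (c), all the $\g{\varphi}_i$ are $\C{C}^{1,\gamma}$.
So are their composition, the implicit function $\g{\chi}(\m{s})$, and the
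objective.
\end{proof}

By part (a), the costate does not depend on the choices made in the
regularization.
To recover \cite[Thm.~5.1]{H}, take no rough fields, an objective
$C(\m{x}(T))$, and $\m{g}=(\m{x}_I(0)-\m{b}_I,\ \m{x}_E(T)-\m{b}_E)$, where the
index sets satisfy $|I|+|E|=n$.
The theorem is then deterministic, transversality is vacuous, and the proof
uses the $\m{F}_i$ only near the trajectory.
Let $J$ and $F$ be the complements of $I$ and $E$.
The matrix $\C{L}$ is invertible exactly when the submatrix $\g{\Phi}_{EJ}(T)$
is, and the endpoint conditions in (\ref{p}) become $\m{p}_J(0)=\m{0}$ and
$\m{p}_F(T)=\nabla_FC$.

\section{Sharpness of the Exponents}
\label{example}
Take $n=N=2$, $T=3$, the initial condition $\m{x}(0)=\m{0}$, the objective
$x_2(3)$, and
\[
\m{F}_0=(2,0)^{\sf T},\qquad
\m{F}_1=\bigl(1,\ \vartheta(t)w_1(t)w_2(x_1)\bigr)^{\sf T}.
\]
Here $\vartheta\ge0$ is smooth, is supported in $(1,3)$, and equals $1$ on
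$\C{I}=[3/2,5/2]$.
For each switch point $s\in(0,1)$ the solution is unique, and $x_1(t)=t+s$ for
$t\ge s$.
Both quantities in (\ref{trans}) equal $1$, and the shooting equation is simply
$\g{\chi}=\m{0}$.
The objective is
\[
C(s)=\int_\R u(t)w_2(t+s)\,dt,\qquad u=\vartheta w_1 .
\]

\begin{proposition}\label{sharp}
Let $w_1$ and $w_2$ be fractional Brownian motions with the same index
$a\in(0,1/2]$.
\begin{itemize}
\item[{\rm(a)}]
If they are independent and $a\le1/4$, then almost surely $C$ fails to be
differentiable at almost every $s\in(0,1)$.
\item[{\rm(b)}]
If they are independent and $a>1/4$, then almost surely there is no subinterval
of $(0,1)$ on which $C$ is $\C{C}^{1,\gamma}$ with $\gamma>2a-1/2$.
\item[{\rm(c)}]
If $a<1/2$ and $w_2(r)=w_1(r-\frac12)-w_1(-\frac12)$, then almost surely $C$ is
not differentiable at $s=1/2$.
\end{itemize}
\end{proposition}

\begin{proof}
We use an elementary form of Jeulin's lemma \cite{Jeulin}: if $X_y$ is a
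measurable family of centered Gaussian variables with
$\int\E X_y^2\,dy=\infty$, then $\int X_y^2\,dy=\infty$ almost surely.
Indeed, for an event $A$ of positive probability,
$\E[X_y^2;A]\ge c\,\E X_y^2$ with $c>0$ depending only on that probability.
Hence $\int X_y^2\,dy$ cannot be bounded on $A$.
It follows that, almost surely,
\begin{equation}\label{sobolev}
\int_{\C{I}}\int_{\C{I}}\frac{|w_1(t)-w_1(t')|^2}{|t-t'|^{1+2a}}\,dt\,dt'
=\infty .
\end{equation}
By Plancherel's theorem, the Fourier transform of $u$ then satisfies
\begin{equation}\label{fourier}
\int_{|\xi|\ge1}|\hat u(\xi)|^2|\xi|^{2a}\,d\xi=\infty .
\end{equation}

Fix $s$, and put $X_1(h)=C(s+h)-C(s)$ and $X_2(h)=C(s+h)-2C(s)+C(s-h)$.
Suppose that the profiles are independent.
Conditionally on $w_1$, the variable $X_j(h)$ is centered Gaussian.
By the spectral representation of $w_2$, its variance is
\[
V_j(h)=c_j\int_\R|\hat u(\xi)|^2\sin^{2j}(h\xi/2)\,|\xi|^{-1-2a}\,d\xi,
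\qquad c_j>0 .
\]
If $a\le1/4$, then $1-2a\ge2a$.
Fatou's lemma and (\ref{fourier}) give $V_1(h)/h^2\to\infty$ as $h\to0$.
Hence $|X_1(h)/h|\to\infty$ in probability, and $C$ is differentiable at $s$
with probability zero.
Fubini's theorem proves (a).

For fixed $h_0>0$ and $|\xi|\ge1$, we have
$\int_0^{h_0}\sin^4(h\xi/2)h^{-2-4a}\,dh\ge c|\xi|^{1+4a}$.
By (\ref{fourier}), $\int_0^{h_0}V_2(h)h^{-2-4a}\,dh=\infty$.
Jeulin's lemma, applied conditionally on $w_1$, shows that almost surely
\[
\int_0^{h_0}X_2(h)^2h^{-2-4a}\,dh=\infty
\]
for all rational $s$ and $h_0$ with $0<h_0<\min\{s,1-s\}$.
If $C$ were $\C{C}^{1,\gamma}$ near $s$ with $\gamma>2a-1/2$, then
$X_2(h)=\C{O}(h^{1+\gamma})$ and the integral would be finite.
This proves (b).

In case (c), $C(\frac12+h)$ differs by a constant from
$\int\vartheta(t)w_1(t)w_1(t+h)\,dt$.
Translating the integration variable gives, at $s=1/2$,
\begin{eqnarray*}
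X_2(h)&=&-\frac12\int[\vartheta(t)+\vartheta(t+h)]\,[w_1(t+h)-w_1(t)]^2\,dt\\
&&{}+\frac12\int[\vartheta(t+h)-2\vartheta(t)+\vartheta(t-h)]\,w_1(t)^2\,dt .
\end{eqnarray*}
The last integral is $\C{O}(h^2)$.
Differentiability at $1/2$ would give $X_2(h)=o(h)$, and hence
$\int_{\C{I}}[w_1(t+h)-w_1(t)]^2\,dt=\C{O}(h)$.
Since $a<1/2$, this contradicts (\ref{sobolev}).
\end{proof}

\section{Algorithms}
\label{numerical}
The regularized dynamics are continuously differentiable, so the Switch Point
Algorithm applies to them in its usual form.
Their costate solves an ordinary differential equation, and it supplies the
derivatives for all the switch points.
The next result bounds the error made by regularizing.

\begin{corollary}\label{error}
On the event of Theorem~$\ref{main}$, suppose that the assumptions of its parts
{\rm(b)} and {\rm(c)} hold, and let $\gamma$ satisfy $(\ref{gamma})$.
For small $\eps$, the boundary-value problem with dynamics $\m{F}_i^\eps$ and
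switch points $\m{s}$ has a unique solution with initial state near $\m{x}(0)$.
Its state and objective value differ from those of $(\ref{SP})$ by
$\C{O}(\eps^{1+\gamma})$.
Its costate and objective gradient differ from those of $(\ref{SP})$ by
$\C{O}(\eps^\gamma)$.
\end{corollary}

\begin{proof}
Let $\m{h}(\g{\chi})=\m{g}(\g{\chi},\g{\varphi}^\eps(\g{\chi},\m{s}))$, where
$\g{\varphi}^\eps$ is the regularized terminal state, and put
$b=2\|\C{L}^{-1}\|$.
By \cite[Prop.~2.1]{H}, if $\|\nabla\m{h}-\C{L}\|\le1/b$ on the ball of radius
$r$ about $\m{x}(0)$ and $b\|\m{h}(\m{x}(0))\|\le r$, then $\m{h}$ has exactly
one zero in that ball, and the zero lies within $b\|\m{h}(\m{x}(0))\|$ of
$\m{x}(0)$.
By (\ref{rates}), these conditions hold for a small fixed $r$ and all small
$\eps$, and $\m{h}(\m{x}(0))=\C{O}(\eps^{1+\gamma})$.
Together with (\ref{rates}), this gives the bounds for the state and the
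objective.

By Lemma~\ref{flow}, the fundamental matrix along the regularized solution is
$\g{\Phi}+\C{O}(\eps^\gamma)$, uniformly on $[0,T]$.
Equations (\ref{pi}) and (\ref{p}) give the same bound for the costate.
The bound for the gradient follows from (\ref{DC}), since
$\m{F}_i^\eps-\m{F}_i=\C{O}(\eps^\alpha)$ and $\m{F}_i$ is locally
$\alpha$-H\"older continuous.
\end{proof}

These rates concern the regularization (\ref{Feps}), including the correction
in (\ref{Geps}).
They are not asserted for an arbitrary smoothing of the profiles.

\section{Conclusions}
The Hamiltonian jump formula of \cite{H} holds almost surely for dynamics that
depend smoothly on independent fractional Brownian profiles with indices above
$1/4$.
It holds simultaneously at all transversal solutions with an invertible
shooting matrix.
The proof rests on two cancellations.
A correction to the dynamics removes the mean drift caused by smoothing, and
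products of signals from the same profile drop out of the derivative of the
fundamental matrix.
For two profiles with a common index at most $1/4$, the objective can fail to be
differentiable almost everywhere.
We have not treated trajectories that violate (\ref{trans}), and we have not
determined the exact range of validity for unequal indices when the smallest is
at most $1/4$.

\end{document}
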